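\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ov}{\overline{v}}
\newcommand{\eps}{\varepsilon}

\title{Exact Error Asymptotics for Lattice Shortest Paths along Twisted Routes in Any Dimension, with Application to Free Flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage methods for continuous shortest path problems begin with a shortest path in a spatial graph. In free flight planning, the published bound for the error of this stage is of first order in the vertex distance $h$. It exceeds the observed errors by several orders of magnitude.

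We determine the leading term of the error when the vertices form a lattice in $\R^d$, $d\ge2$. Let the wind be smooth, possibly time dependent, and slower than the aircraft. Let the optimal route be unique, free of conjugate points, and twisted, which means that its first $d$ derivatives are everywhere linearly independent. Join vertices up to a distance $l\gg h^{1/2+1/(2(2d-1)^2)}$. Then, for every lattice, the excess flight time is $(\gamma_d\cI+o(1))\,h^{2d/(2d-1)}$, where $\cI$ is an explicit integral along the route and $\gamma_d>0$ depends only on the dimension. For a statement about all lattices, the exponent in the condition on $l$ is sharp and twistedness cannot be omitted. For a randomly rotated lattice, the law holds in the mean if twistedness is weakened to almost everywhere nonzero curvature.

Under these assumptions, two graph searches give an asymptotically exact a posteriori error estimator. The main new tool is a quantitative non-divergence estimate for curves with optimal exponent.
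\end{abstract}

\section{Introduction}
A time-optimal flight through a wind field solves a nonconvex control problem~\cite{Zermelo}, which may have many local minimizers. Hybrid methods deal with this in two stages. A shortest path in an airway network selects a route, and a Newton-type method refines it~\cite{BDW21,BDW23}. To decide how dense the network must be, and when to pass to the second stage, one needs to know how much flight time is lost by staying on the network.

Bornd\"orfer, Danecker and Weiser~\cite{BDW22} studied this loss for planar graphs with vertex distance $h$ and connectivity length $l$. By rounding the continuous optimum $\xi_C$ to nearby vertices, they proved that the discrete optimum $\xi_G$ satisfies $T(\xi_G)-T(\xi_C)=O(h)$ for $l\asymp\sqrt h$. In their experiments on rectangular grids, even the localized form of this bound is too large by a factor of about $10^3$. They suggest closing the gap by a posteriori estimators, and they expect the analysis to extend to time-dependent wind.

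Bounds based on rounding are also known for neighbourhood graphs of point samples~\cite{AL}. Recent work on free flight uses discretizations of the eikonal equation~\cite{BJW}. Another line of research designs graphs of bounded degree whose path metric imitates the Euclidean one~\cite{BI,Cai,PT}. We know of no published result that identifies the leading term of the error of a lattice graph for a variable metric.

We obtain this term for lattices of covolume $h^d$ in any dimension $d\ge2$, and for smooth winds that may depend on time. If the optimal route is unique, free of conjugate points and twisted (Section~\ref{sec:setting}), and $l$ lies above an explicit threshold of smaller order than $\sqrt h$, then
\[
T(\xi_G)-T(\xi_C)=\big(\gamma_d\,\cI+o(1)\big)\,h^{2d/(2d-1)}
\]
(Section~\ref{sec:error}). The exponent is $4/3$ in the plane and $6/5$ in space. The factor $\cI$ is an explicit curvature integral, and $\gamma_d$ depends only on $d$. Thus the shape, orientation and position of the lattice do not affect the leading term. In particular, Richardson extrapolation is valid, although the error is an irregular, arithmetic function of $h$. Section~\ref{sec:examples} shows what goes wrong without the conditions on twistedness and on $l$.

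The proof has two parts. After an affine magnification, a short piece of the route becomes a parabola and the vertex set becomes a typical lattice, by a theorem of Shah and Yang~\cite{Shah,SY}. This leads to a cell problem that defines $\gamma_d$. One must then show that the pieces with atypical lattices contribute little. For $d\ge3$ this needs a new Diophantine estimate, Theorem~\ref{th:nondiv}. Its exponent is optimal, and is $d$ times the one given by the non-divergence theorem of Kleinbock and Margulis~\cite{KM}.

Several ideas come from earlier work. The planar edge length $h^{2/3}$ is familiar from convex lattice polygons~\cite{Jarnik,BL}. Elkies and McMullen~\cite{EM} used the shear symmetry of the parabola together with equidistribution of lattices. Beresnevich~\cite{Ber} used non-divergence to find rational points near manifolds. Defining an effective energy by subadditivity is standard in stochastic homogenization~\cite{DM}.

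\section{Time-optimal flight: continuous \& discrete}\label{sec:setting}
Let $d\ge2$ and $n=d-1$. An aircraft with airspeed $\ov$ leaves $x_O\in\R^d$ at time $0$ for $x_D\ne x_O$. The wind $w\in C^\infty(\R\times\R^d,\R^d)$ satisfies $\sup|w|<\ov$.

\subsection{Continuous: optimal control}
As in~\cite{BDW22}, the flight time $T(\eta)$ of a Lipschitz path $\eta$ from $x_O$ to $x_D$ is the final value of the solution of
\begin{equation}\label{eq:f}
t'=f(t,\eta,\eta'),\quad t(0)=0,\qquad
f(t,x,v)=\frac{-v\cdot w+\sqrt{(v\cdot w)^2+(\ov^2-|w|^2)|v|^2}}{\ov^2-|w|^2},
\end{equation}
where $w=w(t,x)$. It does not depend on the parametrization. By the maximum principle, a minimizer $\xi_C$ is an \emph{extremal}: in terms of time, it is the projection of a solution of the Hamiltonian system for $H(t,x,p)=\ov|p|+w\cdot p$, with $p\neq0$. In particular it is smooth. We write $\xi=\xi_C$, parametrize it by arc length $\tau\in[0,L]$, and let $t_C(\tau)$ be the time at which $\xi(\tau)$ is passed.

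\begin{definition}
The route $\xi$ is \emph{regular} if it is the only minimizer and has no conjugate point. The latter means that the map from time and initial heading to position, along the extremals leaving $x_O$, has an invertible differential along $\xi$ for $0<t\le T(\xi)$. The route is \emph{twisted} if $\det(\xi',\xi'',\dots,\xi^{(d)})\ne0$ on $[0,L]$.
\end{definition}

\begin{remark}
Twisted means nonzero curvature for $d=2$, and nonzero curvature and torsion for $d=3$. Regular twisted routes exist in every dimension. Indeed, any smooth arc is an extremal of a stationary wind that vanishes on it and satisfies $w_x^T\xi'=-\ov\xi''$ there, and short extremals are regular.
\end{remark}

\subsection{Discrete: lattice networks}
Let $\Lambda\subset\R^d$ be a lattice of covolume one, with dual lattice $\Lambda^*$. For $h>0$ put $\cL_h=z_h+h\Lambda$, with an arbitrary $z_h\in\R^d$. The network has the vertex set $\cL_h\cup\{x_O,x_D\}$. Two vertices are joined by a straight airway in both directions if their distance is at most $l=l(h)\in(0,\infty]$. We write $\xi_G$ for a path in this network that minimizes $T$. For $\Lambda=\mathbb Z^2$ these are the Cartesian locally dense graphs of~\cite{BDW22}, up to the normalization of $h$ and $l$.

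\section{Approximation error asymptotics}\label{sec:error}
Let $A(\tau)=f_{vv}(t_C,\xi,\xi')$. Let $w_\perp$ be the part of the wind orthogonal to $\xi'$, and let $v_\parallel=(\ov^2-|w_\perp|^2)^{1/2}$ be the airspeed along the track. Differentiating~\eqref{eq:f} gives
\[
A[y]^2=\frac{|y|^2}{v_\parallel}+\frac{(w\cdot y)^2}{v_\parallel^3}\qquad\text{for }y\perp\xi'.
\]
So $A$ is positive definite on $\xi'^\perp$, with determinant $D=\ov^2v_\parallel^{-(d+1)}$. Define
\begin{equation}\label{eq:I}
\kappa^2=A[\xi'']^2,\qquad
\omega(\tau)=\exp\int_\tau^Lf_t(t_C,\xi,\xi'),\qquad
\iota=\frac\omega2\,\big(\kappa^{2d}D\big)^{\frac1{2d-1}},\qquad
\cI=\int_0^L\iota\,d\tau .
\end{equation}
The factor $\omega$ measures how a delay at $\tau$ affects the arrival time. It equals $1$ in stationary wind. Finally, put
\[
s=h^{\frac d{2d-1}},\qquad l_*=h^{\frac12+\frac1{2(2d-1)^2}} .
\]
Then $h\ll s\ll l_*\ll\sqrt h$ as $h\to0$, and $(h/l_*)^{2+1/n}=s^2$.

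\begin{theorem}\label{th:main}
There is a constant $\gamma_d\in(0,\infty)$, depending only on $d$, with the following property. Let $\xi_C$ be regular and let $l/l_*\to\infty$ as $h\to0$.
\begin{enumerate}
\item[(a)] If $\xi_C$ is twisted, then for every $\Lambda$ and all translations $z_h$,
\begin{equation}\label{eq:law}
\lim_{h\to0}\ \frac{T(\xi_G)-T(\xi_C)}{h^{2d/(2d-1)}}=\gamma_d\,\cI .
\end{equation}
\item[(b)] If $\xi_C''\ne0$ almost everywhere, and $\Lambda$ is replaced by $O\Lambda$ for a uniformly distributed rotation $O$, then~\eqref{eq:law} holds with convergence in $L^1$.
\end{enumerate}
\end{theorem}

We prove both parts together. The symbol $\E$ denotes the expectation over $O$ in case~(b) and is to be ignored in case~(a). Positive constants $c,C$ may depend on the wind, the route and $\Lambda$. They never depend on $h$, $l$, $z_h$ or $O$. We write $\Delta(\eta)=T(\eta)-T(\xi)$.

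\subsection{A posteriori error representation}
We first express $\Delta$ by the classical excess function of Weierstrass.

\begin{lemma}\label{lem:field}
Let $\xi$ be regular. On a neighbourhood $U$ of $\xi$ there are a smooth function $u$ and a smooth unit vector field $\Theta$, with $u(\xi)=t_C$ and $\Theta(\xi)=\xi'$, such that $\cE(x,v)=f(u(x),x,v)-\nabla u(x)\cdot v$ has the following properties.
\begin{enumerate}
\item[(i)] $\cE(x,v)\ge c|v-\Theta(x)|^2$ for $|v|=1$. Uniformly in $\tau$, as $(x,v)\to(\xi(\tau),\xi'(\tau))$,
\begin{equation}\label{eq:taylor}
\cE(x,v)=\tfrac12A(\tau)[v-\Theta(x)]^2+o\big(|v-\Theta(x)|^2\big).
\end{equation}
\item[(ii)] Every path $\eta:[0,L']\to U$ from $x_O$ to $x_D$ satisfies $\Delta(\eta)=\int_0^{L'}\omega_\eta\,\cE(\eta,\eta')$ with a positive weight $\omega_\eta$. If $L'\to L$ and $\eta\to\xi$ in $H^1$, then $\omega_\eta\to\omega$ uniformly.
\item[(iii)] If $\eta:[0,L']\to\R^d$ is a unit speed path from $x_O$ to $x_D$ and $\Delta(\eta)$ is small, then $\eta$ lies in $U$ and
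\begin{equation}\label{eq:coercive}
\|\eta-\xi\|_{L^\infty}^2+\|\eta'-\xi'\|_{L^2}^2\le C\Delta(\eta).
\end{equation}
Moreover $L'\to L$ as $\Delta(\eta)\to0$.
\end{enumerate}
Here $\xi$ is continued beyond $L$ as an integral curve of a Lipschitz extension of $\Theta$.
\end{lemma}

\begin{proof}
Prolong $\xi$ slightly backwards in time and consider the extremals issuing from the new initial point. Since $\xi$ is injective and has no conjugate point, those close to $\xi$ cover a neighbourhood $U$ of it diffeomorphically. Let $u(x)$ and $\Theta(x)$ be the time and the direction in which they pass $x$.

As $H$ is homogeneous of degree one in $p$, the product of $p$ with the derivative of $x$ with respect to the initial heading is constant along an extremal. It is therefore zero. Also $p\cdot\dot x=H>0$. Hence $\nabla u=p/H$ and $H(u,x,\nabla u)=1$. This says that the maximum of $\nabla u\cdot v$ over the sphere $\{f=1\}$ of ground velocities is $1$, attained only at $\dot x$. So $\cE(x,\cdot)$ is nonnegative and vanishes exactly on the ray through $\Theta(x)$. Its Hessian is $f_{vv}$, and (i) follows after shrinking $U$.

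Along $\eta$, the delay $\delta=t-u(\eta)$ starts at $0$, ends at $\Delta(\eta)$, and satisfies $\delta'=\cE+g\delta$. Here $g$ is the mean of $f_t(\cdot,\eta,\eta')$ between $u(\eta)$ and $t$. This gives (ii), with $\omega_\eta(\tau)=\exp\int_\tau^{L'}g$.

The solutions of $|\dot x-w|\le\ov$ starting at $x_O$ form a compact set on bounded time intervals. By uniqueness of the minimizer, paths with small $\Delta$ therefore lie in $U$. Their lengths are bounded, so $\omega_\eta\ge c$ and $\|\eta'-\Theta(\eta)\|_{L^2}^2\le C\Delta(\eta)$. Gronwall's inequality yields~\eqref{eq:coercive}. Finally, $u$ increases strictly along $\xi$, whereas $u(\eta)\le T(\eta)$ and $u(\eta(L'))=T(\xi)$. Hence $L'\to L$.
\end{proof}

\subsection{Trajectory approximation in lattices}
Rounding to the nearest vertex causes a lateral error of order $h$. It is better to look for a vertex in a long, thin box aligned with the route, and to adapt the size of the box to the local direction.

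Let $\chi:J\to\R^d$ be a $C^2$ curve on a compact interval, with $\chi''$ taking values in a linear subspace $V$. Let $\cL$ be a translated lattice, let $\ell\in(0,\infty]$, and write $\hat r=\min(r,\ell)$. Call $r>0$ \emph{admissible at} $\tau$ if every translate of $\cL$ meets the convex set
\[
\{a\chi'(\tau)+v:\ |a|\le\hat r,\ v\in V,\ |v|\le r\hat r\}.
\]
In our applications all large $r$ are admissible. Define the local scale
\[
\rho(\tau)=\inf\{r+|\tau-\sigma|/20:\ \sigma\in J,\ r\text{ admissible at }\sigma\}.
\]
Both $\rho$ and $\hat\rho$ are $\frac1{20}$-Lipschitz. They are bounded away from zero, since the set above has volume at least the covolume of $\cL$ when $r$ is admissible.

\begin{lemma}\label{lem:round}
Let $[\alpha,\alpha']\subset J$, and let $\zeta:[\alpha,\alpha']\to V$ be affine with slope $b$. There is a continuous piecewise affine $\eta$ on $[\alpha,\alpha']$ that equals $\chi+\zeta$ at both ends and has all interior nodes in $\cL$. Its pieces have parameter length at most $10\ell$, and
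\[
\eta-\chi\in V,\qquad|\eta'-\chi'|\le C(\rho+|b|),\qquad|\eta-\chi-\zeta|\le C\hat\rho\,(\rho+|b|).
\]
Here $C$ depends only on $\max|\chi''|$.
\end{lemma}

\begin{proof}
Start at $\tau_0=\alpha$ and write $\rho_i=\rho(\tau_i)$. If $\alpha'-\tau_i\le10\hat\rho_i$, finish with $\tau_{i+1}=\alpha'$. Otherwise choose $r$ admissible at some $\sigma$, with $r+|\tau_i-\sigma|/20\le2\rho_i$, and put $\tau^*=\tau_i+4\hat\rho_i$. There is a point
\[
p=\chi(\tau^*)+\zeta(\tau^*)+a\chi'(\sigma)+v\in\cL,\qquad|a|\le2\hat\rho_i,\quad v\in V,\quad|v|\le4\rho_i\hat\rho_i .
\]
Set $\tau_{i+1}=\tau^*+a$ and $\eta(\tau_{i+1})=p$. By Taylor's theorem, the nodal error $p-(\chi+\zeta)(\tau_{i+1})$ lies in $V$ and has norm at most $C\hat\rho_i(\rho_i+|b|)$.

On each piece, $\rho$ and $\hat\rho$ stay within a factor two of their initial values. Each piece but the last has length at least $2\hat\rho_i$. The last has length at least $4\hat\rho_{i-1}$, unless it is the only piece, in which case both nodal errors vanish. Linear interpolation gives the bounds.
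\end{proof}

The scale $\rho$ is large where the tangent is almost orthogonal to a short dual vector. The next theorem bounds the set of such places. Its proof is in the appendix.

\begin{theorem}\label{th:nondiv}
Let $\theta$ be a smooth curve in the unit sphere of $\R^d$, defined on a compact interval $I$, with $\det(\theta,\theta',\dots,\theta^{(n)})\ne0$ everywhere. Let $\Gamma$ be a lattice of covolume one. There is $C=C(\theta,\Gamma)$ such that, for all $K,\delta>0$,
\[
\big|\{\tau\in I:\ |k\cdot\theta(\tau)|\le\delta\text{ for some }k\in\Gamma\text{ with }0<|k|\le K\}\big|\le C(\delta K^n)^{1/n}.
\]
\end{theorem}

\begin{remark}
The exponent $1/n$ is optimal. If some $k\in\Gamma\setminus\{0\}$ is orthogonal to $\theta,\dots,\theta^{(n-1)}$ at one point, then for $K=|k|$ and small $\delta$ the set has measure at least $c\delta^{1/n}$. The theorem of~\cite{KM} gives the exponent $1/(nd)$, while the next lemma requires an exponent above $1/(n+\frac12)$. For $d=2$ the theorem is a simple union bound. For the moment curve, that is, for integer polynomials, the measure of these sets was studied by Budarina~\cite{Bud}.
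\end{remark}

From now on, unless stated otherwise, $\rho$ refers to $\chi=\xi$, $V=\R^d$, $\cL=\cL_h$ and $\ell=l/20$.

\begin{lemma}\label{lem:tail}
In both cases of Theorem~\ref{th:main}, $\rho\hat\rho\le Ch$, and for $M\ge1$,
\[
\E\int_{\{\rho>Ms\}}\rho^2\,d\tau\le CM^{-1/n}s^2+C(h/l)^{2+1/n}.
\]
\end{lemma}

\begin{proof}
A value $r$ is admissible once $r\hat r$ exceeds the covering radius of $h\Lambda$. This gives the first claim.

Suppose $\rho(\tau)>r$, so that $r$ is not admissible at $\tau$. Khinchin's flatness theorem~\cite{KL} says that a convex body missing a translate of a lattice has width at most $C(d)$ with respect to some nonzero dual vector. Hence there is $k\in\Lambda^*\setminus\{0\}$, rotated by $O$ in case~(b), with
\[
|k|\le K:=\frac{Ch}{r\hat r},\qquad|k\cdot\xi'(\tau)|\le\delta:=\frac{Ch}{\hat r}.
\]
In case~(a) apply Theorem~\ref{th:nondiv} with $\theta=\xi'$. In case~(b), for each $\tau$ this event has probability at most $\sum_{0<|k|\le K}C\delta/|k|\le C\delta K^n$, and also at most $1$. In both cases $\E|\{\rho>r\}|\le CK\delta^{1/n}$.

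For $r\le\ell$ this bound is $C(s/r)^{2+1/n}$. For $r>\ell$ it is $C(h/l)^{1+1/n}/r$, and the set is empty unless $r\le Ch/l$. Integrating the distribution function gives the claim.
\end{proof}

\subsection{The cell problem}
Let $\cX$ be the space of lattices of covolume one in $\R\times\R^n$, and let $\mu$ be its invariant probability measure. Fix a unit vector $e\in\R^n$. For $q\in\R^n$ let $S_q(X,Y)=(X,Y-qX)$.

For $\Gamma\in\cX$, a \emph{$\Gamma$-polygon} is a continuous piecewise affine function $Y:[0,R]\to\R^n$ whose interior break points $(X,Y(X))$ all lie in one translate of $\Gamma$. We measure how well such polygons can follow the parabola $X^2e/2$ by
\[
m_R(\Gamma)=\inf_Y\int_0^R|Y'-Xe|^2\,dX .
\]
Applying $S_q$ to the graph of $Y$ shows that
\begin{equation}\label{eq:shear}
m_R(S_q\Gamma)=\inf_Y\int_0^R|Y'-Xe-q|^2\,dX,
\end{equation}
where $Y$ still ranges over $\Gamma$-polygons. The constant of Theorem~\ref{th:main} is
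\begin{equation}\label{eq:gamma}
\gamma_d=\sup_{R\in\mathbb N}\frac1R\int_\cX m_R\,d\mu .
\end{equation}
The definition of $m_R$ lets the polygon choose its translate and its end points. The next lemma shows that these freedoms are asymptotically worthless.

\begin{lemma}\label{lem:cell}
We have $0<\gamma_d<\infty$. Given $\eps\in(0,\frac14)$ and $q_0>0$, there are $R,P$ and an open set $\cG\subset\cX$ with $\mu(\cG)>1-\eps$ such that each $\Gamma\in\cG$ has the following properties.
\begin{enumerate}
\item[(i)] $m_R(S_q\Gamma)>(\gamma_d-\eps)R$ for all $|q|\le q_0$.
\item[(ii)] Every translate of $\Gamma$ contains all vertices, including the end points, of a polygon $Y:[X_0,X_1]\to\R^n$ with $0<X_0<\eps R$, $(1-\eps)R<X_1<R$, $|Y'|<P$, and
\[
|Y(X_i)-X_i^2e/2|<\eps R\quad(i=0,1),\qquad\int_{X_0}^{X_1}|Y'-Xe|^2\,dX<(\gamma_d+\eps)R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Positivity.} Let $\Gamma_i\to\Gamma$, and let $Y_i$ be $\Gamma_i$-polygons of bounded cost with $Y_i(0)=0$. Their graphs lie in a compact set, so they have boundedly many break points. A subsequence converges uniformly, and weakly in $H^1$, to a $\Gamma$-polygon. Thus $m_R$ is lower semicontinuous and its infimum is attained. A polygon is not a parabola, so $m_R>0$ and $\gamma_d>0$.

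\emph{Finiteness.} Let $r(\Gamma)$ be the infimum of those $r$ for which every translate of $\Gamma$ meets $\{|X|\le r,\ |Y|\le r^2\}$. Apply Lemma~\ref{lem:round} to $\chi(X)=(X,X^2e/2)$, with $V=\{0\}\times\R^n$, $\ell=\infty$ and $\zeta=0$. This gives
\[
m_R(\Gamma)\le C\int_0^Rr(S_{Xe}\Gamma)^2\,dX .
\]
If $r(\Gamma)>r$, then by flatness $\Gamma^*$ has a nonzero vector in a cylinder of volume $Cr^{-(2d-1)}$. By Siegel's theorem~\cite{Siegel}, the mean number of nonzero lattice points in a set is its volume. As $2d-1>2$, we get $\gamma_d\le C\int r(\Gamma)^2d\mu<\infty$.

\emph{Convergence.} Restricting a polygon to two subintervals and using~\eqref{eq:shear} gives
\[
m_{R+R'}(\Gamma)\ge m_R(\Gamma)+m_{R'}(S_{Re}\Gamma).
\]
The map $S_e$ is ergodic for $\mu$ by Moore's theorem~\cite{Moore}. Kingman's theorem~\cite{Kingman} gives $m_R/R\to\gamma_d$ almost everywhere, as $R\to\infty$ through the integers. Each $S_q$ preserves $\mu$, and by~\eqref{eq:shear} the function $q\mapsto(m_R(S_q\Gamma)/R)^{1/2}$ is $1$-Lipschitz. Hence, for almost every $\Gamma$,
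\begin{equation}\label{eq:kingman}
m_R(S_q\Gamma)/R\to\gamma_d\quad\text{locally uniformly in }q .
\end{equation}
Also, for almost every $\Gamma$ the first coordinates of its vectors are dense in $\R$. Fix $\Gamma$ with both properties. Then (i) holds for all large $R$.

\emph{End points.} Let $Y$ attain $m_R(\Gamma)$, with $Y(0)=0$, and put $Z=Y-X^2e/2$. By~\eqref{eq:shear},
\[
m_R(S_q\Gamma)\le m_R(\Gamma)-2q\cdot Z(R)+R|q|^2 .
\]
With~\eqref{eq:kingman} this gives $\limsup q\cdot Z(R)/R\le|q|^2/2$ for every $q$. Hence $Z(R)=o(R)$.

An affine piece of length $a$ costs at least $a^3/12$, so all pieces have length $O(R^{1/3})$. We may therefore restrict $Y$ to an interval between two break points in $[1,R-1]$ that are within $O(R^{1/3})$ of $0$ and $R$. By the Cauchy--Schwarz inequality, $Z=o(R)$ at both.

\emph{Translates.} Let $0<\delta<1$. By density of the first coordinates and compactness of $\R^d/\Gamma$, there is $B$, independent of $R$, such that every translate of $\Gamma$ meets $\{|X|\le\delta,\ |Y|\le B\}$. A shift by a vector in this set moves our polygon into any prescribed translate. It changes $Z'$ by at most $\delta$ and $Z$ by at most $B+\delta R+1$. For small $\delta$ and all large $R$, this proves (ii) apart from the slope bound.

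Fix $R$ such that these conclusions hold on a set of measure greater than $1-\eps$. The inequalities in (ii) are strict, so each polygon survives small changes of the lattice and of the translation. Since $\R^d/\Gamma$ is compact, each $\Gamma$ in our set satisfies (ii) with some finite $P$, and (ii) is an open condition for fixed $P$. Condition (i) is open by lower semicontinuity. It remains to take $P$ large.
\end{proof}

\subsection{Proof of the error law}
Fix a finite union $I_0\subset(0,L)$ of compact intervals on which $\xi''\ne0$. In both cases of Theorem~\ref{th:main}, $|I_0|$ can be taken arbitrarily close to $L$. Constants that also depend on $I_0$ are written $C_0$.

For $\tau\in I_0$ choose linear maps $N(\tau):\R^n\to\xi'(\tau)^\perp$, continuous in $\tau$, with
\[
Ne=\xi'',\qquad A[NY]^2=\kappa^2|Y|^2 .
\]
Then $|\det N|=\kappa^nD^{-1/2}$. Put
\[
\lambda=s\,(D^{1/2}\kappa^{-n})^{\frac1{2d-1}},\qquad
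\Phi_\tau(X,Y)=\lambda X\xi'+\lambda^2NY,\qquad
\Gamma_h(\tau)=\Phi_\tau^{-1}(h\Lambda).
\]
We have $|\det\Phi_\tau|=h^d$, so $\Gamma_h(\tau)\in\cX$. Moreover,
\begin{equation}\label{eq:scaling}
\xi(\tau+\lambda X)=\xi(\tau)+\Phi_\tau(X,X^2e/2)+O(s^3),\qquad\tfrac12\omega\kappa^2\lambda^2=s^2\iota
\end{equation}
for bounded $X$.

Let $a_Q=\operatorname{diag}(Q^{-n},Q,\dots,Q)$. We use the following theorem, due to Shah~\cite{Shah} for analytic curves and to Shah and Yang~\cite{SY} for smooth ones. It is stated there for the dual lattices.
\begin{quote}
\emph{Let $\varphi:J\to\R^n$ be smooth on a compact interval, with $\det(\varphi',\dots,\varphi^{(n)})\ne0$. For every $\Gamma\in\cX$ and $\psi\in C_c(\cX)$, the mean of $\psi(a_QS_{\varphi(\tau)}\Gamma)$ over $\tau\in J$ tends to $\int\psi\,d\mu$ as $Q\to\infty$.}
\end{quote}

\begin{lemma}\label{lem:equi}
In both cases of Theorem~\ref{th:main}, every open $\cG\subset\cX$ satisfies
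\[
\liminf_{h\to0}\E\,|\{\tau\in I_0:\Gamma_h(\tau)\in\cG\}|\ge\mu(\cG)\,|I_0| .
\]
\end{lemma}

\begin{proof}
With $Q=h^{-1/(2d-1)}$ we have $\Gamma_h(\tau)=a_Q\Psi(\tau)^{-1}\Lambda$. Here $\Psi$ is continuous and independent of $h$, $|\det\Psi|=1$, and the first column of $\Psi$ is parallel to $\xi'$.

In case~(a), choose orthonormal coordinates on a short interval so that $\xi'$ is parallel to $(1,\varphi)$. Twistedness gives $\det(\varphi',\dots,\varphi^{(n)})\ne0$. The matrix $B=\Psi^{-1}S_\varphi^{-1}$ preserves the first axis. Therefore $a_QBa_Q^{-1}$ converges uniformly to the block diagonal part of $B$, and
\[
\Gamma_h=(a_QBa_Q^{-1})\,a_QS_\varphi\Lambda .
\]
Freeze the first factor on small subintervals, and use the quoted theorem and the invariance of $\mu$. This shows that $\Gamma_h(\tau)$ equidistributes.

In case~(b), fix $\tau$. Choose a smooth path of rotations $O_\sigma$ such that $\sigma\mapsto O_\sigma\xi'(\tau)$ is the unit tangent of a twisted curve. For each $O$, the preceding argument shows that $a_Q\Psi(\tau)^{-1}O_\sigma^{-1}O\Lambda$ equidistributes in $\sigma$. For each $\sigma$, the rotation $O_\sigma^{-1}O$ is uniformly distributed. By dominated convergence, the law of $\Gamma_h(\tau)$ tends to $\mu$.

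The claim follows from the portmanteau theorem and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\eps$ and take $R,P,\cG$ from Lemma~\ref{lem:cell}. The value of $q_0$ is specified below and does not depend on $\eps$ or $R$. All $O$ and $o$ terms refer to $h\to0$ with these data fixed. They are uniform in the block, the translation and the rotation.

\emph{Blocks.} Call $\tau\in I_0$ good if $\Gamma_h(\tau)\in\cG$. Take a compact set $F$ of good parameters that omits at most measure $\eps$ of them. Let $\tau_1=\min F$ and $\lambda_j=\lambda(\tau_j)$. Let $\tau_{j+1}$ be the first point of $F$ that is at least $\tau_j+(1+\eps)R\lambda_j$, as long as there is one. The intervals $[\tau_j,\tau_j+(1+\eps)R\lambda_j)$ are disjoint and cover $F$.

We call $[\tau_j,\tau_j+R\lambda_j]$ a block and $[\tau_j+\eps R\lambda_j,\tau_j+(1-\eps)R\lambda_j]$ its core. The part of $[0,L]$ outside the cores has measure at most
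\[
\beta_h:=L-|\{\text{good parameters}\}|+(1+3L)\eps .
\]
By Lemma~\ref{lem:equi} and the continuity of $\iota$,
\begin{equation}\label{eq:beta}
\limsup_{h\to0}\E\beta_h\le L-|I_0|+C\eps,\qquad
\cI-C\beta_h-o(1)\le\sum_j\iota(\tau_j)R\lambda_j\le\cI+o(1).
\end{equation}

\emph{Lower bound.} We show that
\begin{equation}\label{eq:lower}
s^{-2}\Delta(\xi_G)\ge\gamma_d\cI-C(\beta_h+\eps)-o(1).
\end{equation}
We may assume $\Delta(\xi_G)\le\gamma_d\cI s^2$. Let $\eta$ be $\xi_G$ parametrized by arc length. By~\eqref{eq:coercive}, $\|\eta-\xi\|_{L^\infty}+\|\eta'-\xi'\|_{L^2}\le Cs$. Every edge that comes near $\xi(I_0)$ has length at least $ch$. Applying the $L^2$ bound to its subsegments of length $ch$ gives
\[
|\eta'-\xi'|\le C(s/\sqrt h+h)=o(1)
\]
on all these edges.

Consequently, for each $j$ the path contains a piece
\[
x(X)=\xi(\tau_j)+\Phi_{\tau_j}(X,Y(X)),\qquad0\le X\le R,
\]
where $Y$ is a $\Gamma_h(\tau_j)$-polygon, $\lambda_j|Y'|=o(1)$, and $|x(0)-\xi(\tau_j)|\le Cs$. The point of the route nearest to $x(X)$ has parameter $\tau_j+\lambda_jX+O(s^2)$. So the pieces for different $j$ are disjoint.

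Evaluate all coefficients at $\tau_j$. Since $|\Theta|=1$ and $\Theta(\xi)=\xi'$, the derivative $\Theta_x$ maps into $\xi'^\perp$ and sends $\xi'$ to $\xi''$. Define $q\in\R^n$ by
\[
\lambda Nq=\Theta_x\,\big(x(0)-\xi(\tau_j)\big).
\]
Then $|q|\le C_0$, and we take this constant as $q_0$. Because $\lambda^2(Y(X)-Y(0))=o(s)$,
\[
\Theta(x(X))=\xi'+\lambda N(Xe+q)+o(s),\qquad\lambda^{-1}x'(X)=\xi'+\lambda NY'(X).
\]
By Lemma~\ref{lem:field}, the piece contributes to $\Delta(\eta)$ at least
\[
\big(\tfrac12-o(1)\big)\,\omega\kappa^2\lambda^3\int_0^R|Y'-Xe-q|^2\,dX-o(s^3).
\]
By~\eqref{eq:shear}, Lemma~\ref{lem:cell}(i) and~\eqref{eq:scaling}, this is at least $s^2\iota(\tau_j)R\lambda_j(\gamma_d-\eps-o(1))$. The rest of the path contributes a nonnegative amount. Summing and using~\eqref{eq:beta} gives~\eqref{eq:lower}.

\emph{Upper bound.} For each $j$, apply Lemma~\ref{lem:cell}(ii) to the translate $\Phi_{\tau_j}^{-1}(\cL_h-\xi(\tau_j))$ of $\Gamma_h(\tau_j)$. With the resulting polygon $Y$, set
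\[
\eta(\tau_j+\lambda_jX)=\xi(\tau_j)+\Phi_{\tau_j}(X,Y(X)),\qquad X_0\le X\le X_1 .
\]
This piece has its vertices in $\cL_h$, and its parameter interval contains the core. On it,
\[
\eta-\xi=\lambda^2N(Y-X^2e/2)+O(s^3),\qquad\eta'-\xi'=\lambda N(Y'-Xe)+O(s^2).
\]
In particular $|\eta-\xi|\le C_0\eps Rs^2$ at its ends.

The rest of $[0,L]$ consists of at most $C_0/(Rs)$ gaps. Each has length at least $\eps Rs/C_0$, and their total length is at most $\beta_h$. Fill each gap by Lemma~\ref{lem:round}, with $\zeta$ interpolating the values of $\eta-\xi$ at its ends. At $0$ and $L$ these values are taken to be zero. The slopes $b$ of $\zeta$ satisfy $|b|\le C_0s$, and
\[
\int_{\text{gaps}}|b|^2\le\frac{C_0}{Rs}\cdot\frac{(\eps Rs^2)^2}{\eps Rs}=C_0\eps s^2 .
\]
Since $\rho\hat\rho\le Ch$ and $h/l\to0$, the complete path satisfies $\|\eta'-\xi'\|_{L^\infty}=o(1)$ and $\|\eta-\xi\|_{L^\infty}=O(h)$. Its edges have length $O(s)=o(l)$ in the polygonal pieces and at most $20\ell=l$ in the gaps. So $\eta$ is a path in the network.

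We have $\Theta(\eta)=\xi'+o(s)$. By Lemma~\ref{lem:field} and~\eqref{eq:scaling}, the $j$th polygonal piece contributes at most $s^2\iota(\tau_j)R\lambda_j(\gamma_d+\eps+o(1))$ to $\Delta(\eta)$. The gaps contribute at most $C\int_{\text{gaps}}(\rho^2+|b|^2)+o(s^2)$. Hence, for every $M\ge1$,
\begin{equation}\label{eq:upper}
s^{-2}\Delta(\xi_G)\le\gamma_d\cI+C_0\eps+CM^2\beta_h+Cs^{-2}\int_{\{\rho>Ms\}}\rho^2+o(1).
\end{equation}

\emph{Passage to the limit.} The assumption $l/l_*\to\infty$ means $(h/l)^{2+1/n}=o(s^2)$. Combining \eqref{eq:beta}--\eqref{eq:upper} with Lemma~\ref{lem:tail} gives
\[
\limsup_{h\to0}\E\,\big|s^{-2}\Delta(\xi_G)-\gamma_d\cI\big|\le C_0\eps+CM^2\big(L-|I_0|+\eps\big)+CM^{-1/n}.
\]
Let $\eps\to0$, then $|I_0|\to L$, and finally $M\to\infty$.
\end{proof}

\subsection{Computable error estimates}
Because the limit~\eqref{eq:law} exists and is positive, the error can be estimated without knowing $\gamma_d$, the continuous optimum, or any derivative of the wind.

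\begin{corollary}\label{cor:est}
Let $T_h=T(\xi_G)$, $p=2d/(2d-1)$ and
\[
\operatorname{est}_h=\frac{T_{2h}-T_h}{2^p-1}.
\]
Under the assumptions of Theorem~\ref{th:main}(a),
\[
\frac{\operatorname{est}_h}{T_h-T(\xi_C)}\to1\qquad\text{and}\qquad T_h-\operatorname{est}_h=T(\xi_C)+o(h^p).
\]
Under the assumptions of Theorem~\ref{th:main}(b), both statements hold in probability.
\end{corollary}

\begin{proof}
Subtract the expansions of $T_{2h}$ and $T_h$ given by~\eqref{eq:law}, and use $\gamma_d\cI>0$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Resonant lattices}
A route that has high order contact with a lattice hyperplane is hard to follow with short edges.

\begin{proposition}\label{prop:res}
Let $\xi$ be regular and $k\in\Lambda^*\setminus\{0\}$. Suppose that $k\cdot\xi'$ has a zero of exact order $j\ge1$ in $(0,L)$. If $l$ and $h/l$ are small enough, then
\[
T(\xi_G)-T(\xi_C)\ge c\,(h/l)^{2+1/j}.
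\]
\end{proposition}

\begin{proof}
We may assume that $\Delta(\xi_G)$ is small. The unit direction $v$ of a lattice edge satisfies $k\cdot v=0$ or $|k\cdot v|\ge h/l$. Near the zero there is an interval of length at least $c(h/l)^{1/j}$ on which $h/(4l)\le|k\cdot\xi'|\le h/(2l)$. On this interval, $\xi_G$ parametrized by arc length satisfies $|\xi_G'-\xi'|\ge ch/l$. Now use~\eqref{eq:coercive}.
\end{proof}

This has two consequences for Theorem~\ref{th:main}(a).

First, take a regular twisted route and a lattice with a dual vector normal to one of its osculating hyperplanes. Then $j=n$, and the quotient in~\eqref{eq:law} tends to infinity if $h\ll l\ll l_*$. So the exponent of $l_*$ is sharp.

Second, suppose that $\det(\xi',\dots,\xi^{(d)})$ has a simple interior zero, at which $\xi',\dots,\xi^{(n)}$ are independent and orthogonal to a nonzero dual vector. Then $j=d$. For $l\asymp\sqrt h$ the error is at least $ch^{1+1/(2d)}$, which is of larger order than $s^2=h^{1+1/(2d-1)}$. So a single point where twistedness fails can destroy the law for a particular lattice.

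\subsection{Planar flight}
For $d=2$, a stationary wind, a regular route of nonzero curvature and $l\gg h^{5/9}$, Theorem~\ref{th:main} reads
\[
T(\xi_G)-T(\xi_C)\sim\frac{\gamma_2}2\,h^{4/3}\int_0^L\frac{\ov^2\,|\xi''|^{4/3}}{(\ov^2-w_\perp^2)^{3/2}}\,d\tau .
\]
Only the curvature and the crosswind along the route enter. With the coupling $h\propto l^2$ used in~\cite{BDW22}, the error is of order $l^{8/3}$ rather than $l^2$.

The exponents fitted in~\cite[Table~1]{BDW22} are $2.64$ for a shear flow and $2.69$ for a single vortex, close to $8/3$. For two vortex arrays they are $2.25$ and $2.00$. In the last instance the route runs almost along a grid direction for most of its length, and Proposition~\ref{prop:res} shows how such contact pushes the exponent towards $2$. Those test winds are not smooth, so this comparison is an illustration and not an application of the theorem.

\section{Conclusion}
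For regular twisted routes in smooth wind, and for connectivity above the threshold $l_*$, the error of a lattice network has an exact leading term in every dimension. The term does not depend on the shape or orientation of the lattice. Time dependence of the wind adds only the weight $\omega$. The resulting estimator is asymptotically exact, so it can serve to decide when a hybrid method should leave its discrete stage.

Two questions remain open. The constant $\gamma_d$ is characterized by~\eqref{eq:gamma}, but we have no closed form for it. We also obtain no rate for the remainder in~\eqref{eq:law}, so Corollary~\ref{cor:est} does not give a guaranteed bound at a fixed $h$.

\appendix
\section{Supplementary material}
We prove Theorem~\ref{th:nondiv}. As in~\cite{KM}, we treat sublattices of all ranks together and use a covering argument. We also use the submodularity of covolumes and the concavity of $r(d-r)$, as in~\cite{EMM}. Exponents depending on the rank appear in~\cite{KKLM}. The gain comes from enlarging sublevel sets while the height of the sublattice is kept fixed. If two enlarged sets collide, the lattice is much more degenerate there, and this gives an inequality that improves itself.

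\begin{proof}[Proof of Theorem~\ref{th:nondiv}]
By subdividing, we may assume that $I$ is short. Call a subspace $W$ \emph{rational} if it is spanned by $W\cap\Gamma$. Let $|W|$ be the covolume of $W\cap\Gamma$ in $W$. By Minkowski's theorem, $|W|\ge c_0>0$. With $\pi_W$ the orthogonal projection onto $W$, put
\[
p_W(\tau)=|W|\,|\pi_W\theta(\tau)| .
\]
We write $r=\dim W$, $m=d-r$ and $e_r=rm/d$.

\emph{Step 1: a Remez inequality.} Let $1\le r\le n$. We claim that $\sup_Ip_W\ge c_1>0$, and that
\begin{equation}\label{eq:remez}
\sup_Jp_W\le C\,(|J|/|F|)^m\sup_Fp_W
\end{equation}
for every interval $J\subset I$ and every $F\subset J$ of positive measure.

Let $g=\pi_W\theta$. The independent vectors $\theta,\dots,\theta^{(m)}$ cannot all lie in the $m$-dimensional space $W^\perp$. By compactness, $\max_{j\le m}|g^{(j)}(\tau)|\ge c$, uniformly in $\tau$ and $W$. Since $I$ is short, Taylor's theorem gives $\sup_J|g|\ge c|J|^m$. Taking $J=I$ proves the first claim.

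Choose $m+1$ points of $F$ at mutual distances at least $|F|/(2m+2)$. Let $\tilde g$ be the polynomial of degree at most $m$ that interpolates $g$ at these points. Then
\[
\sup_J|\tilde g|\le C(|J|/|F|)^m\sup_F|g|,\qquad\sup_J|g-\tilde g|\le C|J|^{m+1}\le\tfrac12\sup_J|g| .
\]
This proves~\eqref{eq:remez}.

\emph{Step 2: collisions.} For $Q\ge1$ and $\nu>0$ define
\[
[W]_{Q,\tau}=\max\big(Q^{-r}|W|,\ Q^mp_W(\tau)\big).
\]
Let $U_r(Q,\nu)$ be the set of $\tau\in I$ for which $[W]_{Q,\tau}\le\nu^{e_r}$ for some rational $W$ of dimension $r$. Put $U(Q,\nu)=\bigcup_{r=1}^nU_r(Q,\nu)$. We shall prove
\begin{equation}\label{eq:goal}
|U(Q,\nu)|\le C\nu\qquad\text{for all }Q\ge1,\ \nu>0 .
\end{equation}

Consider the Euclidean norm with square $Q^{-2}\big(|k|^2+(Q^{2d}-1)(k\cdot\theta(\tau))^2\big)$. The covolume $\|W\|$ of $W\cap\Gamma$ in this norm satisfies
\[
\|W\|^2=Q^{-2r}\big(|W|^2-p_W^2\big)+Q^{2m}p_W^2 .
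\]
Hence $[W]_{Q,\tau}\le\|W\|\le\sqrt2\,[W]_{Q,\tau}$, and $\|\{0\}\|=\|\R^d\|=1$. For rational subspaces, $\|W\cap W'\|\,\|W+W'\|\le\|W\|\,\|W'\|$; see~\cite[Lemma~5.6]{EMM}.

Put $\alpha=2/d^2$ and let $C_1\ge1$. For $\nu$ small in terms of $C_1$ and $d$, we claim:
\begin{quote}
$(*)$ If $\tau\notin U(Q,\nu^{1+\alpha})$, then in each dimension $r$ at most one rational $W$ satisfies $[W]_{Q,\tau}\le C_1\nu^{e_r}$.
\end{quote}
Suppose there are two, $W$ and $W'$. Their intersection and sum have dimensions $r-j$ and $r+j$, with $j\ge1$. We have $e_{r-j}+e_{r+j}=2e_r-2j^2/d\le d/2$. Therefore
\[
2C_1^2\nu^{2e_r}\ge\|W\cap W'\|\,\|W+W'\|\ge\nu^{(1+\alpha)(e_{r-j}+e_{r+j})}\ge\nu^{2e_r-1/d},
\]
which is false for small $\nu$.

\emph{Step 3: enlarging at fixed height.} Let $\nu_*>0$ be a small constant, to be chosen below. The constants $C$ in this step do not depend on it. Fix $Q\ge1$, $\nu\le\nu_*/2$ and $r$ with $U_r(Q,\nu)\ne\emptyset$. Put
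\[
\nu_i=2^i\nu,\qquad Q_i=2^{-im/d}Q,\qquad B=Q^r\nu^{e_r},\qquad\delta_i=\nu_i^mB^{-m/r}=2^{im}\delta_0 .
\]
Let $i_*\ge1$ be the largest $i$ with $\nu_i\le\nu_*$. Since $Q_i^r\nu_i^{e_r}=B$ and $Q_i^{-m}\nu_i^{e_r}=\delta_i$,
\begin{equation}\label{eq:height}
[W]_{Q_i,\tau}=\nu_i^{e_r}\max\big(|W|/B,\ p_W(\tau)/\delta_i\big).
\end{equation}
As $U_r(Q,\nu)$ is nonempty, $B\ge c_0$. For small $\nu_*$ it follows that $1\le Q_i\le Q$ and $\delta_i<c_1$ for $0\le i\le i_*$.

For each $\tau\in U_r(Q,\nu)$ choose $W_\tau$ with $|W_\tau|\le B$ and $p_{W_\tau}(\tau)\le\delta_0$. For $1\le i\le i_*$, let $J_i(\tau)$ be the largest closed ball of the metric space $I$, centred at $\tau$, on which $p_{W_\tau}\le\delta_i$. Since $\delta_0<\delta_i<c_1$, its radius is positive and the supremum of $p_{W_\tau}$ on it equals $\delta_i$. Write $5J_i(\tau)$ for the ball of five times the radius. By~\eqref{eq:remez}, there is $C_1\ge1$ with
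\begin{equation}\label{eq:balls}
p_{W_\tau}\le C_1\delta_i\ \text{ on }5J_i(\tau),\qquad
\big|\{p_{W_\tau}\le\delta_0\}\cap5J_i(\tau)\big|\le C2^{-i}|J_i(\tau)| .
\end{equation}
We take $\nu_*$ small enough for $(*)$ to hold with this $C_1$.

Let $Z_i=U(Q_i,\nu_i^{1+\alpha})$. Let $i(\tau)$ be the largest $i\in\{1,\dots,i_*\}$ with $J_i(\tau)\not\subset Z_i$, and put $i(\tau)=0$ if there is none. Let $F_i=\{\tau:i(\tau)=i\}$. Then $F_0\subset Z_1$.

Now let $i\ge1$. Vitali's covering lemma gives disjoint balls $J_i(\tau_a)$, with $\tau_a\in F_i$, such that each $J_i(\tau)$ with $\tau\in F_i$ lies in some $5J_i(\tau_a)$. Pick a point of $J_i(\tau)\setminus Z_i$. By~\eqref{eq:height} and~\eqref{eq:balls}, both $W_\tau$ and $W_{\tau_a}$ satisfy the inequality of $(*)$ at that point, for the parameters $Q_i,\nu_i$. Hence $W_\tau=W_{\tau_a}$, and so $\tau\in\{p_{W_{\tau_a}}\le\delta_0\}\cap5J_i(\tau_a)$. By~\eqref{eq:balls}, the outer measure of $F_i$ is at most
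\[
C2^{-i}\sum_a|J_i(\tau_a)| .
\]
For $i<i_*$ we have $J_i(\tau_a)\subset J_{i+1}(\tau_a)\subset Z_{i+1}$, so the sum is at most $|Z_{i+1}|$. For $i=i_*$ it is at most $|I|$. Therefore
\begin{equation}\label{eq:rec}
|U_r(Q,\nu)|\le C\sum_{i=1}^{i_*}2^{-i}\,|U(Q_i,\nu_i^{1+\alpha})|+C\nu/\nu_* .
\end{equation}

\emph{Step 4: absorption.} Fix $Q_{\max}$, and let $G$ be the supremum of $|U(Q,\nu)|/\nu$ over $1\le Q\le Q_{\max}$ and $\nu>0$. It is finite, because $|W|\ge c_0$ makes all these sets empty for small $\nu$. The $i$th term of the sum in~\eqref{eq:rec} is at most $G\nu\nu_i^\alpha$. Summing over $i$ and $r$, and using the trivial bound $|I|$ for $\nu>\nu_*/2$, we get
\[
G\le C\nu_*^\alpha G+C/\nu_* .
\]
Choose $\nu_*$ with $C\nu_*^\alpha\le\frac12$. Then $G$ is bounded independently of $Q_{\max}$, which proves~\eqref{eq:goal}.

Finally, given $K$ and $\delta$, put $\nu=K\delta^{1/n}$ and $Q=K\nu^{-n/d}$. The theorem is trivial unless $K\ge c_0$ and $\nu$ is small, and then $Q\ge1$. For $r=1$ we have $B=K$ and $\delta_0=\delta$. So the set in the theorem is contained in $U_1(Q,\nu)$, and~\eqref{eq:goal} completes the proof.
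\end{proof}

\end{document}
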